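\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\bR}{\mathbb R}
\newcommand{\Oo}{\Omega^{\rm o}}
\DeclareMathOperator{\rmint}{int}

\title{Optimal dependence on the barrier parameter in the operation complexity of nonconvex conic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how many gradients and Hessian-vector products are needed to find an exactly dual feasible $\epsilon$-first-order stationary point of a nonconvex conic problem, in the sense of He and Lu. The Hessian of the objective is assumed to be bounded and Lipschitz continuous on a level set, in the local norm of a barrier with parameter $\vartheta$. The analysis of He and Lu gives $\widetilde\cO(\vartheta\epsilon^{-7/4})$ such operations. We show that the optimal dimension-free bound is $\Theta(\vartheta^{7/8}\epsilon^{-7/4})$, provided that $\epsilon$ is below a small multiple of $\vartheta^{-3/2}$ and the problem constants are suitably ordered. The lower bound covers randomized methods that receive Hessian-vector products to any positive accuracy they choose. It holds on a compact slice of a product of second-order cones with the standard barrier, and it follows from known unconstrained bounds by a new reduction. The upper bound extends to second-order stationary points at an extra cost independent of $\vartheta$. We also show that the structure of the cone matters. On compact feasible sets, starting from the analytic center, $\vartheta^{7/8}$ improves to $\vartheta^{3/8}$ in the leading term when the cone is the product of one second-order cone and a cone of fixed dimension.
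\end{abstract}

\section{Introduction}\label{intro}

In this paper we study the cost of finding approximate stationary points of
\begin{equation}\label{prob}
\min_x\{f(x):Ax=b,\ x\in\cK\}.
\end{equation}
Here $\cK\subseteq\bR^n$ is a proper convex cone, $f$ is twice continuously differentiable on $\rmint\cK$, and $\Oo=\{x\in\rmint\cK:Ax=b\}$ is nonempty. The cone comes with a $\vartheta$-logarithmically homogeneous self-concordant ($\vartheta$-LHSC) barrier $B$, which defines a local norm $\|\cdot\|_x$ and its dual $\|\cdot\|_x^*$. He and Lu \cite{HL} call $x\in\Oo$ an \emph{$\epsilon$-first-order stationary point} ($\epsilon$-FOSP) if, for some multiplier $\lambda$,
\begin{equation}\label{fosp}
\nabla f(x)+A^T\lambda\in\cK^*,\qquad \|\nabla f(x)+A^T\lambda\|_x^*\le\epsilon.
\end{equation}
They call it an \emph{$(\epsilon,\epsilon_H)$-second-order stationary point} (SOSP) if moreover $d^T\nabla^2f(x)d\ge-\epsilon_H\|d\|_x^2$ whenever $Ad=0$. The inclusion in \eqref{fosp} must hold exactly.

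For unconstrained problems with Lipschitz continuous gradient and Hessian, the number of gradients and Hessian-vector products, known as the operation complexity, is now well understood. Bounds of $\widetilde\cO(\epsilon^{-7/4})$ were obtained in \cite{AABHM,CDHS18,ROW}, and Li and Lin \cite{LL} removed the logarithmic factor for first-order points. The lower bound $\Omega(\epsilon^{-12/7})$ of \cite{CDHS21} for deterministic first-order methods was recently raised to $\Omega(\epsilon^{-7/4})$ by Zhou \cite{Zhou}. It was then extended to randomized methods in \cite{Zhang,ZSS}.

For constrained problems, O'Neill and Wright \cite{OW} reached the exponent $7/4$ on the nonnegative orthant, and He and Lu \cite{HL} reached it on general cones with a Newton-CG based barrier method. Tracing the constants in \cite[Theorems 8 and 9]{HL} gives $\cO(\vartheta\epsilon^{-3/2})$ iterations and $\widetilde\cO(\vartheta\epsilon^{-7/4})$ operations. In addition, Dvurechensky and Staudigl \cite{DS21,DS24} analyzed gradient and cubic regularized barrier methods, whose bounds also grow polynomially in $\vartheta$. On the negative side, an $\Omega(\epsilon^{-2})$ bound for deterministic first-order methods under higher-order smoothness was proved in \cite{Con}, on polyhedral sets whose size grows with $1/\epsilon$. None of these results determines how the coefficient of $\epsilon^{-7/4}$ must depend on $\vartheta$.

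A barrier method ensures \eqref{fosp} by solving a barrier problem to accuracy about $\epsilon/\sqrt\vartheta$. It is not clear that this accuracy is needed. If $\cK$ is a product of blocks, a method can put a barrier weight of order $\epsilon$ on a difficult block and solve that block only to accuracy $\epsilon$. A lower bound has to defeat every such allocation, including adaptive ones. Our main contributions are as follows, where $\Delta$, $U$ and $L$ bound the initial gap, the Hessian, and the Lipschitz constant of the Hessian.
\begin{itemize}
\item We reduce unconstrained optimization at accuracy $\cO(\epsilon/\sqrt\vartheta)$ to finding an $\epsilon$-FOSP over a product of $\vartheta/2$ second-order cones with one equality constraint (Theorem \ref{thm:red}). At every $\epsilon$-FOSP of the conic instance, the unconstrained function is tested by a block that has received only a small share of the tolerance.
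\item We deduce that randomized methods need $\Omega(\Delta U^{1/2}L^{1/4}\vartheta^{7/8}\epsilon^{-7/4})$ operations in high dimension (Theorem \ref{thm:low}). This holds when $\Delta\le c_0U$ for an absolute constant $c_0$, $U\le L$, and $\epsilon=\cO(\Delta\vartheta^{-3/2})$ is small. Hessian-vector products may be requested to any positive accuracy.
\item We give a deterministic method that attains this bound up to an absolute constant on every cone, under the assumptions of \cite{HL}. A randomized version finds an $(\epsilon,\sqrt{L\epsilon})$-SOSP, with a logarithm added to $\vartheta^{7/8}$ (Theorem \ref{thm:up}).
\item We show that the lower bound requires many blocks of high dimension. Suppose that the feasible set is compact, the method starts at its analytic center, and $\cK=\cK_0\times\cK_1$, where $\cK_0$ has fixed dimension and $\cK_1$ has barrier parameter $\vartheta_1$. Then the same method replaces $\vartheta^{7/8}$ by $\vartheta^{3/8}\vartheta_1^{1/2}$ in the leading term.
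\end{itemize}

The paper proceeds as follows. Section \ref{sec:pre} fixes notation, the oracle model and the problem classes. Section \ref{sec:red} contains the reduction, and Section \ref{sec:alg} presents the method. The lower and upper bounds are established in Section \ref{sec:cmp}.

\section{Notation and preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For $x\in\rmint\cK$ we put $\|d\|_x=(d^T\nabla^2B(x)d)^{1/2}$, and $\|M\|_x^*=\max_{\|d\|_x\le1}\|Md\|_x^*$ for a matrix $M$. From now on, the letter $C$ and the notation $\cO(\cdot)$ stand for absolute constants.

\begin{lemma}\label{lem:bar}
Let $x\in\rmint\cK$. Then the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item $\|x\|_x^2=(\|\nabla B(x)\|_x^*)^2=-x^T\nabla B(x)=\vartheta$, and $s\in\cK^*$ whenever $\|s+\nabla B(x)\|_x^*\le1$.
\item If $\rho=\|d\|_x<1$, then $x+d\in\rmint\cK$ and $(1-\rho)^2\nabla^2B(x)\preceq\nabla^2B(x+d)\preceq(1-\rho)^{-2}\nabla^2B(x)$.
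\item If $s\in\cK^*$, then $\|s\|_x^*\le s^Tx\le\sqrt\vartheta\|s\|_x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii), see \cite{NN} and \cite[Lemma 1]{HL}. By (ii), $s^T(x-d)\ge0$ when $\|d\|_x<1$, which gives the first inequality in (iii). The second follows from $\|x\|_x=\sqrt\vartheta$.
\end{proof}

A method knows $\cK$, $B$, $A$, $b$, a point $x^0\in\Oo$ and the constants $\Delta,U,L$ below. It learns about $f$ only through \emph{operations} at points $x\in\rmint\cK$. An operation returns either $(f(x),\nabla f(x))$, or a vector within distance $\eta$ of $\nabla^2f(x)d$, where the method chooses $d$ and $\eta>0$. Its guarantees must hold for all admissible answers. All other computation is free.

We say that $f$ is \emph{$(U,L)$-smooth at $x$} if
\[
\|\nabla^2f(x)\|_x^*\le U,\qquad \|\nabla^2f(x+d)-\nabla^2f(x)\|_x^*\le L\|d\|_x\quad\text{for all }\|d\|_x\le1/2.
\]
Our general upper bound uses the following assumption.

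\begin{assumption}\label{asm}
Let $\mu=\epsilon/(5\sqrt\vartheta)$ and $\phi_\mu=f+\mu B$. Then $\phi_\mu(x^0)-\inf_{\Oo}\phi_\mu\le\Delta$, and $f$ is $(U,L)$-smooth at every $x\in\Oo$ with $\phi_\mu(x)\le\phi_\mu(x^0)$.
\end{assumption}

This is implied by \cite[Assumption 1]{HL} with $\beta=1/2$, on taking $U=U_H$, $L=L_H$ and $\Delta=\phi^0-\underline\phi$ in the notation of that paper. Our lower bound holds for a smaller class, in which $\Delta$ bounds the gap of the objective itself.

\begin{definition}[{\bf centered problem}]
Problem \eqref{prob} is $(\Delta,U,L)$-centered if $\Oo$ is bounded, $x^0$ minimizes $B$ on $\Oo$, $f(x^0)-\inf_{\Oo}f\le\Delta$, and on $\{x\in\Oo:f(x)\le f(x^0)+\Delta\}$ the function $f$ is $(U,L)$-smooth and $\|\nabla f(x)\|_x^*$ is bounded.
\end{definition}

With the normalization $B(x^0)=0$, a centered problem satisfies \cite[Assumption 1]{HL} for arbitrarily large $\bar\mu$, with $\phi^0-\underline\phi=\Delta$. It also has an optimal solution once $f$ is extended to the boundary by lower semicontinuity.

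Finally, let $\cF_\ell(\Delta,U,L)$ be the set of $C^2$ functions $F:\bR^\ell\to\bR$ with $F(0)-\inf F\le\Delta$, $U$-Lipschitz gradient and $L$-Lipschitz Hessian. We use the following known result.

\begin{theorem}[\cite{Zhang,ZSS}; deterministic case \cite{Zhou}]\label{thm:known}
There is an absolute constant $c_1>0$ such that, for all $\Delta,U,L>0$ and all $\epsilon>0$ below a threshold depending only on $\Delta,U,L$, the following holds in some dimension $\ell$. Any randomized method that uses values and gradients, and for each $F\in\cF_\ell(\Delta,U,L)$ returns $z$ with $\|\nabla F(z)\|\le\epsilon$ with probability at least $2/3$, makes at least $c_1\Delta U^{1/2}L^{1/4}\epsilon^{-7/4}$ queries in the worst case.
\end{theorem}

The value $2/3$ is immaterial, since an output can be checked with one query and the method can be repeated.

\section{A reduction from unconstrained optimization}\label{sec:red}

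In this section we turn a function $F\in\cF_\ell(\Delta,U,L)$ into a centered problem whose $\epsilon$-FOSPs all yield $\cO(\epsilon/\sqrt\vartheta)$-stationary points of $F$.

\subsection{Coordinates on the second-order cone}

Let $\cQ_\ell=\{(p,q,v)\in\bR_+^2\times\bR^\ell:pq\ge\|v\|^2\}$ be the rotated second-order cone, with the $2$-LHSC barrier $-\ln(pq-\|v\|^2)$. On its interior define
\[
y(x)=\ln\frac{p+q}{2},\qquad u(x)=\frac vp,\qquad h(x)=\frac{pq-\|v\|^2}{p^2}.
\]
The functions $u$ and $h$ are constant on rays, and $(u,\sqrt h)$ are the usual half-space coordinates of hyperbolic space. We call $h$ the \emph{height}.

Let $e=(1,1,0)$. For $x=(p,q,v)\in\rmint\cQ_\ell$ with $u=u(x)$ and $h=h(x)$, consider the linear map
\[
T_x(p',q',v')=p\,\big(p',\ hq'+2\sqrt h\,u^Tv'+\|u\|^2p',\ \sqrt h\,v'+p'u\big).
\]
It sends $e$ to $x$ and multiplies $p'q'-\|v'\|^2$ by $p^2h$. Hence it maps $\cQ_\ell$ onto itself, and
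\begin{equation}\label{auto}
\|T_xd\|_x=\|d\|_e,\qquad u(T_xx')=u(x)+\sqrt{h(x)}\,u(x'),\qquad h(T_xx')=h(x)h(x').
\end{equation}

The next lemma shows that, for a dual feasible vector, the component along $\nabla y$ controls the other components. We write $Du$ for the Jacobian of $u$.

\begin{lemma}\label{lem:block}
Let $x\in\rmint\cQ_\ell$ and suppose that $s=\omega\nabla y(x)+\alpha\nabla\ln h(x)+Du(x)^Tg$ lies in $\cQ_\ell^*$. Then
\begin{equation}\label{block}
0\le\omega\le\sqrt2\,\|s\|_x^*,\qquad|\alpha|\le2\omega,\qquad\sqrt{h(x)}\,\|g\|\le3\omega.
\end{equation}
The same holds if $(u,h)$ is replaced throughout by $(u/\sqrt m,h/m)$ for some $m>0$.
\end{lemma}
\begin{proof}
Since $u$ and $h$ are constant on rays and $x^T\nabla y(x)=1$, one has $s^Tx=\omega$. Lemma \ref{lem:bar}(iii) then gives $\|s\|_x^*\le\omega\le\sqrt2\|s\|_x^*$. It also gives $\|\nabla y(x)\|_x^*\le1$, because $\nabla y(x)\in\cQ_\ell^*$. Thus $s'=s-\omega\nabla y(x)$ satisfies $\|s'\|_x^*\le2\omega$.

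By \eqref{auto}, $T_x^Ts'=(-\alpha,\alpha,\sqrt{h(x)}\,g)$. The Hessian of the barrier at $e$ is ${\rm Diag}(1,1,2I)$. Hence $2\alpha^2+h(x)\|g\|^2/2=(\|s'\|_x^*)^2\le4\omega^2$, which proves \eqref{block}. The rescaling changes neither $\alpha$ nor $\sqrt h\,\|g\|$.
\end{proof}

\subsection{The conic instance}

Fix an integer $m\ge2$, constants $0<\Delta\le U\le L$, a function $F\in\cF_\ell(\Delta,U,L)$, and a tolerance
\begin{equation}\label{range}
0<\epsilon\le\Delta/(5000\,m^{3/2}).
\end{equation}
Put $\nu=\epsilon\sqrt{2/m}$ and $R=600m$, so that $3000m^2\nu\le\Delta$.

Let $\cK=\cQ_1\times(\cQ_\ell)^m$, with blocks $x_j=(p_j,q_j,v_j)$ for $j=0,\dots,m$. Let $B$ be the sum of the block barriers, so $\vartheta=2(m+1)$. The only equality constraint is
\begin{equation}\label{trace}
\sum_{j=0}^m(p_j+q_j)=\vartheta.
\end{equation}
The feasible set is compact. By the arithmetic-geometric mean inequality, $x^0=(e,\dots,e)$ minimizes $B$ on it. We use the variables $y_j=y(x_j)$ for all $j$, $u_0=u(x_0)\in\bR$, $h_0=h(x_0)$, and
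\[
u_j=\frac{u(x_j)}{\sqrt m},\quad h_j=\frac{h(x_j)}{m}\quad(1\le j\le m),\qquad z=\sum_{j=1}^mu_j,\qquad\bar h=\sum_{j=1}^mh_j.
\]

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Let $S$ and $P$ be the $m$-periodic $C^\infty$ functions given on $[-m/2,m/2]$ by
\[
S(t)=\frac tm+\frac12-\chi\Big(2t+\frac12\Big),\qquad P(t)=\chi\Big(2|t|-\frac12\Big).
\]
Write $[t]$ for the distance from $t$ to $m\mathbb Z$. Then $|S|\le1$, $0\le P\le1$, $|P'|\le4$, and
\begin{equation}\label{SP}
S'(t)=\tfrac1m\ \text{ if }[t]\ge\tfrac14,\qquad P(t)=0\ \text{ if }[t]\le\tfrac14,\qquad P(t)=1\ \text{ if }[t]\ge\tfrac34.
\end{equation}
With $\psi(y)=\int_{-\infty}^y\chi(t+R+1)\,dt$ and $\gamma_j=\chi(-y_j/R)$, define
\begin{align}
f&=F(z)+W,\label{f}\\
W&=\Delta(\bar h-1)^2+\Delta(\ln h_0)^2\nonumber\\
&\quad+\nu\sum_{j=1}^m\Big(3\psi(y_j)+300m\,\gamma_jS(u_0-j)+26m\,h_jP(u_0-j)-11\ln(mh_j)\Big).\nonumber
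\end{align}
Neither $z$ nor $W$ depends on $F$.

The construction works as follows. By Lemma \ref{lem:block}, block $j$ enforces $\sqrt{h_j}\|\nabla F(z)\|\le3\omega_j$, where $\omega_j$ is its share of the tolerance. Smoothness of $f$ requires $\bar h=\cO(1)$, so only a few blocks can have height of order one. The scalar $u_0$ acts as a pointer, and the terms with $P$ move most of the height to the block it points at. The terms with $\psi$ make $\gamma_j>0$ a certificate that $\omega_j=\cO(\nu)$. The sawtooth $S$ lets the pointer rest only at a block with $\gamma_j>0$. Since the pointer runs around a cycle, there is no endpoint at which it could be held.

We first check that the constants of the instance do not grow with $m$.

\begin{lemma}\label{lem:class}
There is an absolute constant $C_0$ such that the problem defined by \eqref{trace} and \eqref{f} is $(3\Delta,C_0U,C_0L)$-centered.
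\end{lemma}
\begin{proof}
At $x^0$ one has $z=0$, $y_j=\gamma_j=0$ and $h_0=mh_j=\bar h=1$. Hence $W(x^0)\le3m\nu(R+1)+26m\nu\le1829m^2\nu$. At any point, $\sum_{j\ge1}\ln(mh_j)\le m(\bar h-1)$, and therefore
\[
W\ge\Delta(\bar h-1)^2+\Delta(\ln h_0)^2-11m\nu|\bar h-1|-300m^2\nu.
\]
Using $3000m^2\nu\le\Delta$ and $F(0)\le\inf F+\Delta$, we obtain
\[
f(x)-f(x^0)\ge\big(F(z)-\inf F\big)+\Delta\big((\bar h-1)^2-|\bar h-1|+(\ln h_0)^2-2\big).
\]
The right side is at least $-9\Delta/4$, which bounds the gap. Now fix $x\in\Oo$ with $f(x)\le f(x^0)+3\Delta$. The same inequality gives, at $x$,
\begin{equation}\label{level}
\bar h\le4,\qquad|\ln h_0|\le3,\qquad\|\nabla F(z)\|^2\le2U\big(F(z)-\inf F\big)\le12U^2.
\end{equation}

Let $T$ act as $T_{x_j}$ on block $j$. By \eqref{auto}, it suffices to bound the derivatives of $f\circ T$ on the ball $\mathcal W=\{x':\|x'-x^0\|_{x^0}\le1/2\}$, in the norm $\|\cdot\|_{x^0}$. This norm is within a factor $\sqrt2$ of the Euclidean norm.

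Each block of a point in $\mathcal W$ lies in $e/2+\cQ$, so $p'\ge1/2$ and $p'q'-\|v'\|^2\ge1/4$. Thus $u$, $h$, $\ln h$ and their derivatives up to order three are bounded there by $C$, in every dimension. Moreover, $y\circ T_{x_j}$ is the logarithm of a linear function $a$ that is nonnegative on the cone. By Lemma \ref{lem:bar}(iii), $|a(d)|\le a(e)\|d\|_e$, so the derivatives of $y\circ T_{x_j}$ of orders one to three are also bounded by $C$.

These bounds, \eqref{auto} and \eqref{level} show that the first two terms of $W\circ T$ have derivatives of orders one to three bounded by $C\Delta$. Each of the $m$ summands contributes at most $Cm\nu$. Hence these derivatives of $W\circ T$ are bounded by $C\Delta$ on $\mathcal W$.

Finally, let $\tilde z=z\circ T$. For $k=1,2,3$, \eqref{auto} and the Cauchy--Schwarz inequality give, on $\mathcal W$,
\[
\|D^k\tilde z[d,\dots,d]\|\le C\sum_{j=1}^m\sqrt{h_j(x)}\,\|d_j\|^k\le C\sqrt{\bar h(x)}\,\|d\|^k\le2C\|d\|^k.
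\]
In particular, $\tilde z$ varies by at most $C$ on $\mathcal W$, so $\|\nabla F(\tilde z)\|\le CU$ there by \eqref{level}. By the chain rule, the gradient and Hessian of $F\circ\tilde z$ are bounded by $CU$, and its Hessian is $C(L+U)$-Lipschitz on $\mathcal W$. The conclusion follows from $\Delta\le U\le L$.
\end{proof}

\subsection{Stationary points of the instance}

The following theorem is the key step. It applies to every $\epsilon$-FOSP, whatever its objective value.

\begin{theorem}[{\bf reduction}]\label{thm:red}
Under \eqref{range}, every $\epsilon$-FOSP $x$ of the problem defined by \eqref{trace} and \eqref{f} satisfies $\|\nabla F(z(x))\|\le30\epsilon/\sqrt m$.
\end{theorem}
\begin{proof}
Let $\lambda\in\bR$ satisfy \eqref{fosp}, and write $P_j=P(u_0-j)$. Block $j$ of $\nabla f(x)+A^T\lambda$ equals $\omega_j\nabla y_j+\alpha_j\nabla\ln h_j+Du_j^Tg_j$, where $\omega_j=w_j+\lambda(p_j+q_j)$. For $j\ge1$ the coefficients are
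\begin{align*}
w_j&=3\nu\chi(y_j+R+1)-\tfrac\nu2\chi'(-y_j/R)S(u_0-j),\\
\alpha_j&=h_j\big(2\Delta(\bar h-1)+26m\nu P_j\big)-11\nu,\qquad g_j=\nabla F(z).
\end{align*}
For block $0$ they are $w_0=0$, $\alpha_0=2\Delta\ln h_0$ and
\begin{equation}\label{g0}
g_0=300m\nu\sum_{j=1}^m\gamma_jS'(u_0-j)+26m\nu\sum_{j=1}^mh_jP'(u_0-j).
\end{equation}
By \eqref{fosp}, the relations \eqref{block} hold in every block. In particular,
\begin{equation}\label{budget}
\omega_j\ge0,\qquad\sum_{j=0}^m\omega_j^2\le2\epsilon^2=m\nu^2,\qquad\sum_{j=1}^m\omega_j\le m\nu.
\end{equation}
We divide the rest of the proof into four steps.

Step 1) We show that
\begin{equation}\label{step1}
\sum_{j=1}^m\gamma_j\ge\frac{3m}4,\qquad\text{and}\qquad\omega_j\le5\nu\ \text{ whenever }\gamma_j>0.
\end{equation}
For $j\ge1$, one has $w_j\in[0,3\nu]$ if $y_j\le-R$, and $w_j\in[2\nu,4\nu]$ otherwise. From $\omega_0\ge0$ we get $\lambda\ge0$. By \eqref{trace} and \eqref{budget},
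\[
\lambda\vartheta\le\sum_{j=0}^m\omega_j\le\sqrt{m(m+1)}\,\nu\le\vartheta\nu/2.
\]
If $\gamma_j>0$, then $y_j<0$, so $p_j+q_j<2$ and $\omega_j\le4\nu+2\lambda\le5\nu$. If $\gamma_j<1$, then $y_j>-R$ and $\omega_j\ge2\nu$. By \eqref{budget}, the latter happens for at most $m/4$ indices. This proves \eqref{step1}.

Step 2) Summing $\alpha_j\le2\omega_j$ over $j\ge1$ and using \eqref{budget} yields
\begin{equation}\label{step2}
2\Delta\bar h(\bar h-1)+26m\nu\sum_{j=1}^mh_jP_j\le13m\nu.
\end{equation}
Since $13m\nu\le\Delta$, it follows that $\bar h\le2$.

Step 3) We claim that $\gamma_j>0$ and $[u_0-j]<1/4$ for some $j\ge1$. Indeed, $\omega_0\le\sqrt m\,\nu\le\Delta$, so $|\alpha_0|\le2\omega_0$ gives $|\ln h_0|\le1$. Hence $|g_0|\le3\omega_0/\sqrt{h_0}\le5m\nu$. If the claim failed, \eqref{SP} would give $\gamma_jS'(u_0-j)=\gamma_j/m$ for all $j\ge1$. Then \eqref{g0}, \eqref{step1} and $\bar h\le2$ would imply
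\[
g_0\ge225m\nu-26m\nu\cdot4\cdot2=17m\nu,
\]
which is a contradiction.

Step 4) Let $j$ be as in Step 3. By \eqref{SP}, $P_j=0$ and $P_i=1$ for all other $i\in\{1,\dots,m\}$. By \eqref{step1}, $\omega_j\le5\nu$. Therefore
\[
2\Delta h_j(\bar h-1)=\alpha_j+11\nu\ge11\nu-2\omega_j>0,
\]
so $\bar h>1$. Now \eqref{step2} gives $\bar h-h_j\le1/2$, and hence $h_j\ge1/2$. The last inequality in \eqref{block} finally yields
\[
\|\nabla F(z)\|\le3\omega_j/\sqrt{h_j}\le15\sqrt2\,\nu=30\epsilon/\sqrt m.\qedhere
\]
\end{proof}

\section{A weighted Newton--Krylov barrier method}\label{sec:alg}

In this section we present a method that matches the resulting lower bound. It keeps the structure of the Newton-CG methods in \cite{HL,ROW}, with three changes. The damping is of order $\sqrt{L\mu}$ rather than $\sqrt\epsilon$. The inner solver has no logarithmic overhead. The high-dimensional part of the cone may be weighted, with different weights in the barrier and in the norm.

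\subsection{Two subroutines}

Both subroutines act on a Euclidean space of dimension at most $n$. They access a symmetric operator $H$ through products computed to a prescribed positive accuracy. The techniques are standard \cite{CD,KW,Nem}, and the proofs are given in Appendix \ref{app}. The first subroutine replaces the capped CG method.

\begin{lemma}\label{lem:kry}
Let $g\ne0$ and $\bar U,\tau,r>0$, and suppose that at most $n_0$ eigenvalues of $H$ exceed $\bar U$. With at most $n_0+\lceil(\bar U/\tau+3)^{1/2}\rceil$ products, one can deterministically compute $d$ such that
\[
\|d\|\le r,\qquad g^Td+\tfrac12d^THd\le-\tfrac38\tau\|d\|^2,
\]
and either $\|d\|=r$ or $\|g+Hd\|\le\frac72\tau r$.
\end{lemma}

The second subroutine is a minimum eigenvalue oracle.

\begin{lemma}\label{lem:eig}
Let $\|H\|\le U$, $0<\epsilon_H\le U$ and $\delta'\in(0,1)$. With $\cO\big(\sqrt{U/\epsilon_H}\,\ln(2nU/(\delta'\epsilon_H))\big)$ products, a randomized procedure returns either a unit vector $v$ with $v^THv\le-\epsilon_H/4$, or nothing. If $\lambda_{\min}(H)<-\epsilon_H$, it returns a vector with probability at least $1-\delta'$.
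\end{lemma}

\subsection{The method}

Write $\cK=\cK_0\times\cK_1$ and $B=B_0+B_1$. Here $\cK_0$ has dimension $n_0$, $B_i$ is a $\vartheta_i$-LHSC barrier for $\cK_i$, and $\vartheta=\vartheta_0+\vartheta_1$. The trivial splitting, with $n_0=\vartheta_0=0$, is available for every cone. Let
\[
\mu=\frac{\epsilon}{5\sqrt\vartheta},\qquad\sigma=\sqrt{\vartheta/\vartheta_1},\qquad\phi=f+\mu B_0+\sigma\mu B_1,\qquad|d|_x^2=\|d_0\|_x^2+\sigma^2\|d_1\|_x^2,
\]
where the component $d_i$ is measured in the local norm of $B_i$. Let $g(x)$ and $H(x)$ be the gradient and Hessian of $\phi$ at $x$ along $\ker A$, taken with respect to the inner product of $|\cdot|_x$. For $\delta\in(0,1)$, set
\[
M=2L,\quad r=\sqrt{\frac{\mu}{8M}},\quad\tau=Mr,\quad\epsilon_H=\sqrt{L\epsilon},\quad r_H=\frac{\epsilon_H}{8M},\quad\delta'=\frac{\delta}{1+6\Delta/(Mr_H^3)}.
\]

\begin{algorithm}\label{alg}
Set $x=x^0$ and repeat the following.
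\begin{enumerate}[1.]
\item If $|g(x)|_x>\mu$, apply Lemma \ref{lem:kry} to $g(x)$ and $H(x)$ on $(\ker A,|\cdot|_x)$ with $\bar U=U/\sigma^2+\mu$, and replace $x$ by $x+d$.
\item Otherwise, apply Lemma \ref{lem:eig} to the Hessian of $f$ on $(\ker A,\|\cdot\|_x)$. If nothing is returned, output $x$ and stop. If $v$ is returned, choose its sign so that $\nabla\phi(x)^Tv\le0$, and replace $x$ by $x+r_Hv$.
\end{enumerate}
\end{algorithm}

As in \cite{HL}, an iteration needs only one Cholesky factorization of $\nabla^2B(x)$.

\section{Complexity results}\label{sec:cmp}

In this section we prove the lower and upper bounds. We express them through
\[
N=\Delta L^{1/2}\epsilon^{-3/2},\qquad\kappa=U^{1/2}(L\epsilon)^{-1/4},\qquad N\kappa=\Delta U^{1/2}L^{1/4}\epsilon^{-7/4}.
\]

\subsection{Lower bound}

\begin{theorem}\label{thm:low}
There are absolute constants $c,c_0>0$ with the following property. Let $0<\Delta\le c_0U$ and $U\le L$. Then there is $\epsilon_0>0$, depending only on $\Delta,U,L$, such that for every even $\vartheta\ge6$ and every
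\[
0<\epsilon\le\min\{\epsilon_0,\ 10^{-4}\Delta\vartheta^{-3/2}\},
\]
the following holds for some $\ell$. Consider the cone $\cQ_1\times(\cQ_\ell)^{\vartheta/2-1}$ with its standard barrier and the constraint \eqref{trace}. Any randomized method that returns an $\epsilon$-FOSP with probability at least $2/3$ for every $(\Delta,U,L)$-centered problem on this set needs at least $c\,\vartheta^{7/8}N\kappa$ operations in the worst case.
\end{theorem}
\begin{proof}
Let $m=\vartheta/2-1$, $c_0=3/C_0$ and $(\Delta',U',L')=(\Delta/3,U/C_0,L/C_0)$. Then $\Delta'\le U'\le L'$, and \eqref{range} holds with $\Delta'$ in place of $\Delta$. Put $\epsilon'=30\epsilon/\sqrt m$. Since $m\ge\max\{2,\vartheta/3\}$, one has $\epsilon'\le22\epsilon$ and $\epsilon'\le52\epsilon/\sqrt\vartheta$. Choose $\epsilon_0$ so that Theorem \ref{thm:known} applies to $(\Delta',U',L')$ at all accuracies up to $22\epsilon_0$, and let $\ell$ be the dimension it gives for $\epsilon'$.

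Suppose that a conic method succeeds within $Q$ operations. Given $F\in\cF_\ell(\Delta',U',L')$, run it on the instance \eqref{f} built with $\Delta'$. This instance is $(\Delta,U,L)$-centered by Lemma \ref{lem:class}. As $z$ and $W$ are known, one query to $F$ at $z(x)$ gives $f(x)$ and $\nabla f(x)$. The product $\nabla^2f(x)d$ needs in addition the vector $\nabla^2F(z)w$ with $w=Dz(x)d$. The quotient $(\nabla F(z+tw)-\nabla F(z))/t$ differs from this vector by at most $L't\|w\|^2/2$, so any requested accuracy can be met by taking $t>0$ small. Thus each operation costs at most two queries to $F$.

By Theorem \ref{thm:red}, the output $x$ satisfies $\|\nabla F(z(x))\|\le\epsilon'$ with probability at least $2/3$. Theorem \ref{thm:known} therefore gives
\[
2Q\ge c_1\Delta'(U')^{1/2}(L')^{1/4}\big(52\epsilon/\sqrt\vartheta\big)^{-7/4},
\]
which is the claimed bound.
\end{proof}

Every $(\epsilon,\epsilon_H)$-SOSP is an $\epsilon$-FOSP, so Theorem \ref{thm:low} also applies to SOSPs, for any $\epsilon_H$.

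\subsection{Upper bound}

\begin{theorem}\label{thm:up}
Let $\epsilon\le L/4$ be small enough that $N\ge1$ and $\kappa\ge1$. Suppose that either
\begin{enumerate}[{\rm (a)}]
\item Assumption \ref{asm} holds and the splitting is trivial, or
\item the problem is $(\Delta,U,L)$-centered, $\epsilon\le\Delta/\vartheta$, and the splitting is arbitrary.
\end{enumerate}
Then Algorithm \ref{alg} stops after $\cO(\vartheta^{3/4}N)$ iterations, and the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item Every point at which Step 2 is executed is an $\epsilon$-FOSP. The first such point is reached deterministically, within
\begin{equation}\label{ub}
\cO\big(\vartheta^{3/8}\vartheta_1^{1/2}N\kappa+(n_0+1)\vartheta^{3/4}N\big)
\end{equation}
operations. In case {\rm(a)} this is $\cO(\vartheta^{7/8}N\kappa)$.
\item The output is an $(\epsilon,\sqrt{L\epsilon})$-SOSP with probability at least $1-\delta$. The total number of operations is bounded by \eqref{ub} plus $\cO(N\kappa\ln(2nN\kappa/\delta))$.
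\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\mu\le\sigma\mu\le\epsilon/5$, $r,r_H\le1/2$, $\mu\le\tau$ and $\|d\|_x\le|d|_x$.

We first claim that $\phi(x^0)-\inf_{\Oo}\phi\le2\Delta$, and that $f$ is $(U,L)$-smooth on $\mathcal S=\{x\in\Oo:\phi(x)\le\phi(x^0)\}$. In case (a) this follows from Assumption \ref{asm}. In case (b), let $x\in\Oo$. Optimality of $x^0$ gives $-\nabla B(x^0)^Tx=\vartheta$, and each of the two blocks contributes a nonnegative amount to this sum. By convexity, $B_1(x)-B_1(x^0)\ge\nabla B_1(x^0)^Tx+\vartheta_1\ge-\vartheta$. Since $\phi=f+\mu B+(\sigma-1)\mu B_1$, we get
\[
\phi(x)-\phi(x^0)\ge f(x)-f(x^0)-\sigma\mu\vartheta\ge f(x)-f(x^0)-\Delta,
\]
and the claim follows.

By Lemma \ref{lem:bar}(ii), the Hessian of $B_i$ changes by at most $6\|d\|_x$ in the local norm when $\|d\|_x\le1/2$. As $L+6\sigma\mu\le M$, it follows that
\begin{equation}\label{lip}
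\|\nabla^2\phi(x+d)-\nabla^2\phi(x)\|_x^*\le M\|d\|_x\qquad\forall x\in\mathcal S,\ \|d\|_x\le1/2.
\end{equation}
We now examine an iteration that starts at $x\in\mathcal S$.

Case 1) $|g(x)|_x>\mu$. The subspace $\{d\in\ker A:d_0=0\}$ has codimension at most $n_0$ in $\ker A$. On it,
\[
d^T\nabla^2\phi(x)d\le(U+\sigma\mu)\|d_1\|_x^2\le\bar U|d|_x^2.
\]
So at most $n_0$ eigenvalues of $H(x)$ exceed $\bar U$, and Lemma \ref{lem:kry} applies. Together with \eqref{lip}, it gives
\[
\phi(x+d)-\phi(x)\le-\tfrac38\tau|d|_x^2+\tfrac M6|d|_x^3\le-\tfrac15\tau|d|_x^2.
\]
Thus $x+d\in\mathcal S$, and $\phi$ decreases by at least $Mr^3/5$ if $|d|_x=r$. If $|d|_x<r$, then for every $v\in\ker A$,
\[
|\nabla\phi(x+d)^Tv|\le\big(\tfrac72\tau r+\tfrac M2r^2\big)|v|_x=4Mr^2|v|_x\le8Mr^2|v|_{x+d}=\mu|v|_{x+d},
\]
where we used \eqref{lip} and Lemma \ref{lem:bar}(ii). In that event the next iteration executes Step 2.

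Case 2) $|g(x)|_x\le\mu$. Then for some $\lambda$, the vector $\nabla\phi(x)+A^T\lambda$ has norm at most $\mu$ in the dual of $|\cdot|_x$. Hence the blocks of $s=\nabla f(x)+A^T\lambda$ satisfy
\[
\|s_0+\mu\nabla B_0(x)\|_x^*\le\mu,\qquad\|s_1+\sigma\mu\nabla B_1(x)\|_x^*\le\sigma\mu.
\]
By Lemma \ref{lem:bar}(i), $s\in\cK^*$ and
\[
\|s\|_x^*\le\mu(\sqrt{\vartheta_0}+1)+\sigma\mu(\sqrt{\vartheta_1}+1)\le4\mu\sqrt\vartheta\le\epsilon.
\]
So $x$ is an $\epsilon$-FOSP. If a vector $v$ is returned, then $v^T\nabla^2\phi(x)v\le-\epsilon_H/4+\epsilon/5\le-\epsilon_H/8=-Mr_H$, because $\epsilon\le\epsilon_H/2$. By \eqref{lip}, the step decreases $\phi$ by at least $Mr_H^3/2-Mr_H^3/6=Mr_H^3/3$.

It remains to count. Step 2 is executed at most $1+6\Delta/(Mr_H^3)=\cO(N)$ times, and this also bounds the number of iterations in Case 1 with $|d|_x<r$. The other iterations in Case 1 number at most $10\Delta/(Mr^3)=\cO(\vartheta^{3/4}N)$. Since $U/\tau=\sqrt{20}\,\vartheta^{1/4}\kappa^2$ and $\mu\le\tau$, each iteration in Case 1 uses $\cO(n_0+1+\vartheta^{1/8}\kappa/\sigma)$ operations. Multiplying these bounds gives \eqref{ub}. Statement (ii) follows from Lemma \ref{lem:eig}, the identity $U/\epsilon_H=\kappa^2$, and a union bound over the executions of Step 2.
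\end{proof}

\begin{remark}
\begin{enumerate}[{\rm (i)}]
\item In the parameter range of Theorem \ref{thm:low}, and for small $\epsilon$, the worst-case operation complexity of finding an $\epsilon$-FOSP is
\[
\Theta\big(\Delta U^{1/2}L^{1/4}\vartheta^{7/8}\epsilon^{-7/4}\big).
\]
This holds for deterministic and randomized methods, and both for centered problems and for the class of \cite{HL}. For $(\epsilon,\sqrt{L\epsilon})$-SOSPs, the two bounds differ only by the logarithm added to $\vartheta^{7/8}$. The choice $L=1$ gives the tolerances $(\epsilon,\sqrt\epsilon)$ of \cite{HL}.
\item The whole factor $\vartheta^{7/8}$ is the cost of exact dual feasibility. On a centered problem, run Step 1 with $\phi=f$, the trivial splitting and $\mu=\epsilon/5$. The argument of Case 1 shows that the norm condition in \eqref{fosp} alone is met after $\cO(N\kappa)$ operations.
\item Let $\cK_1$ be a product of $k$ second-order cones of arbitrary dimension, and let $\cK_0$ have fixed dimension. As $\epsilon\to0$, the leading term of \eqref{ub} is $\vartheta^{3/8}k^{1/2}N\kappa$. A lower bound of order $\vartheta^{7/8}N\kappa$ for centered problems on such cones therefore needs $k=\Omega(\vartheta)$, as in Section \ref{sec:red}. We do not know whether the exponent $3/8$ is optimal for $k=1$.
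\item The objective \eqref{f} is unbounded near the boundary of the feasible set, which the assumptions of \cite{HL} allow. We make no claim for objectives that are smooth up to the boundary. The ranges $U\gg L$, $\Delta\gg U$ and $\epsilon\gg\Delta\vartheta^{-3/2}$ are also not covered by the matching lower bound. The positive accuracy in Hessian-vector products is needed only because Theorem \ref{thm:known} is stated for first-order oracles; Theorem \ref{thm:red} does not refer to any oracle.
\end{enumerate}
\end{remark}

\appendix
\section{Proofs for the two subroutines}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:kry}]
Let $\Lambda=\bar U+3\tau$, $k=\lceil\sqrt{\Lambda/\tau}\rceil$ and $J=n_0+k$. We run $J$ Lanczos steps from $b_1=g/\|g\|$. At step $i$, request $Hb_i$ to accuracy $\tau/(12J)$, and project the answer onto the orthogonal complement of $b_1,\dots,b_{i-1}$. Call the result $w_i$, and let $e_i$ be the projected error. Let $b_{i+1}$ be the normalized component of $w_i$ orthogonal to $b_i$, stopping early if this component vanishes. The symmetric operator
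\[
\widetilde H=H+\sum_i\big(e_ib_i^T+b_ie_i^T-(e_i^Tb_i)b_ib_i^T\big)
\]
satisfies $\|\widetilde H-H\|\le\tau/4$ and $\widetilde Hb_i-w_i\in{\rm span}\{b_1,\dots,b_{i-1}\}$. Hence the queried vectors span $V={\rm span}\{g,\widetilde Hg,\dots,\widetilde H^{J-1}g\}$, and the compression $E$ of $\widetilde H+2\tau I$ to $V$ is known. By interlacing, at most $n_0$ eigenvalues of $E$ exceed $\Lambda$.

Put $\tilde q(d)=g^Td+\frac12d^T\widetilde Hd$. It suffices to find $d\in V$ with $\|d\|\le r$ and $\tilde q(d)\le-\tau\|d\|^2/2$, such that $\|d\|=r$ or $\|g+\widetilde Hd\|\le3\tau r$.

If $\lambda_{\min}(E)\le\tau$, take a corresponding eigenvector $d$ with $\|d\|=r$ and $g^Td\le0$. Otherwise let $d^*=-E^{-1}g$. If $\|d^*\|\ge r$, take $d=rd^*/\|d^*\|$. Then $g^Td+\frac12d^TEd\le0$, that is, $\tilde q(d)\le-\tau\|d\|^2$.

Suppose finally that $\|d^*\|<r$. The Fej\'er polynomial $\pi_0$, defined by $\pi_0(\Lambda\sin^2\theta)=(\sin k\theta/(k\sin\theta))^2$, has degree $k-1$ and $\pi_0(0)=1$. On $[0,\Lambda]$ it satisfies $0\le\pi_0\le1$ and $t\pi_0(t)\le\Lambda/k^2\le\tau$. Let $\pi(t)=\pi_0(t)\prod_a(1-t/a)$, where $a$ runs over the eigenvalues of $E$ above $\Lambda$. Then $\pi$ has degree at most $J-1$ and satisfies the same two bounds on the spectrum of $E$.

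Take $d=(I-\pi(E))d^*$, so that $\|d\|\le r$. Since $\pi(0)=1$, the vector $d$ is a polynomial of degree at most $J-2$ in $E$ applied to $g$. Thus $\widetilde Hd\in V$, and
\[
\|g+\widetilde Hd\|=\|E\pi(E)d^*+2\tau d\|\le3\tau r.
\]
Moreover, $\tilde q(d)+\tau\|d\|^2=\frac12(d^*)^TE(\pi(E)^2-I)d^*\le0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eig}]
Draw $w$ uniformly from the unit sphere and let $v=\pi(H)w$. Here $\pi(t)=\mathcal T_j\big((U-\epsilon_H/2-2t)/(U+\epsilon_H/2)\big)$ and $\mathcal T_j$ is the Chebyshev polynomial of degree $j$. Then $|\pi|\le1$ on $[-\epsilon_H/2,U]$, and $\pi(t)\ge\frac12(1+\sqrt{\epsilon_H/U})^j$ for $t\le-\epsilon_H$.

Suppose that $\lambda_{\min}(H)<-\epsilon_H$. With probability at least $1-\delta'$, the component of $w$ along a corresponding unit eigenvector has magnitude at least $\delta'/\sqrt n$. For $j$ of the stated order, $\pi(\lambda_{\min}(H))^2(\delta')^2/n\ge3U/\epsilon_H$. On this event $\|v\|\ge1$ and
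\[
v^T\big(H+\tfrac{\epsilon_H}2I\big)v\le\tfrac32U-\tfrac{\epsilon_H}2\cdot\tfrac{3U}{\epsilon_H}=0.
\]
The vector $v$ is computed by a fixed three-term recurrence. Hence an accuracy depending only on $j$, $U$ and $\epsilon_H$ keeps the Rayleigh quotient of the computed vector below $-0.4\epsilon_H$ on this event. If the computed vector is nonzero, we estimate its Rayleigh quotient to within $0.05\epsilon_H$ with one more product. We return the normalized vector exactly when the estimate is at most $-0.3\epsilon_H$. Any returned vector then has Rayleigh quotient at most $-\epsilon_H/4$.
\end{proof}

\end{document}
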